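# When Is Directional Mean Shift a Generalized EM Algorithm?

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional mean shift (DMS) algorithm has been described as a generalized Expectation-Maximization (EM) algorithm for every convex kernel, with the label of a kernel component as the missing data. We determine how far this description is valid for convex, decaying kernels that are differentiable where positive. It holds for all data sets exactly when the kernel is positive and log-convex on the range of arguments allowed by the bandwidth. We also find the exact condition for Euclidean mean shift, which is strictly weaker. For large samples from a positive continuous density and smooth, positive, rapidly decaying kernels, we show that the answer changes when an explicit kernel index crosses 2. Finally, for truncated polynomial kernels on the $q$-sphere, with $h\to0$ and $nh^q\to\infty$, every generalized EM sequence from a fixed point travels a total distance of only $O_P(1/(nh^{q-1}))$. The exact EM algorithm attains this order, and its rescaled displacement has a $\mathrm{Gamma}(q,1)$ limit.

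## 1. Introduction

Mean shift locates the modes of a kernel density estimator (KDE) by repeatedly moving to a weighted average of the observations. Its directional version works on the sphere $\Omega_q\subset\mathbb R^{q+1}$ and normalizes each average to unit length. With a convex kernel, neither version decreases the density estimate (Comaniciu and Meer, 2002; Zhang and Chen, 2020). The reason is that each step maximizes a minorant of the KDE (Fashing and Tomasi, 2005), a fact that also underlies the convergence theory of Yamasaki and Tanaka (2023).

A stronger interpretation treats the KDE as a mixture likelihood. Carreira-Perpiñán (2007, 2015) showed that Gaussian mean shift is an EM algorithm, and stated that other kernels give generalized EM algorithms. Zhang and Chen (2021) built the corresponding mixture for directional data and showed that the von Mises kernel gives an exact EM algorithm. Their Theorem 1 asserts the generalized EM property for every convex kernel, and they mention log-convexity as another sufficient condition. They also suggest that solving the M-step more completely might accelerate the algorithm.

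We show that log-convexity is necessary, so their Theorem 1 does not hold as stated. We then ask what generalized EM algorithms can achieve on typical data. It is known that EM can stall when the support of the model depends on the parameter (Flury and Zoppè, 2000). We are not aware of an earlier quantitative analysis of this effect for KDEs, or of an earlier characterization of the admissible kernels in either geometry.

**Main results.** All results concern the mixture reviewed in Section 2.2 and kernels satisfying condition (K) below.

1. DMS is a generalized EM algorithm for all data sets if and only if $\log L$ is finite and convex on $[0,2/h^2]$. It is an exact EM algorithm if and only if $\log L$ is affine there (Section 3.1).
2. Euclidean mean shift is a generalized EM algorithm for all data sets if and only if the kernel is positive and satisfies an explicit, weaker inequality (Section 3.2).
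3. For regular positive kernels and large samples from a positive continuous density, an index $\theta_q(L)$ decides the question. With probability tending to one, all DMS steps are generalized EM steps if $\theta_q(L)<2$, and no nonzero step is if $\theta_q(L)>2$ (Section 4).
4. For kernels with bounded support and densities bounded below, all generalized EM sequences are trapped near their starting points once $nh^q/\log n$ is large. For truncated polynomial kernels and a fixed starting point, we find the limit law of the distance traveled by exact EM (Section 5).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mu^\perp$ for the tangent space at $\mu\in\Omega_q$, and $x_+=\max(x,0)$. The volume of the unit ball in $\mathbb R^k$ is $v_k$, with $v_0=1$. The symbols $O_P$ and $o_P$ denote stochastic orders. Throughout, $q\ge1$ and $N=nh^q$.

## 2. Background

### 2.1 Mean Shift Algorithm with Directional Data

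We impose the following condition on every kernel.

- **(K)** $L:[0,\infty)\to[0,\infty)$ is convex and non-increasing, $L(0)>0$, and $L(r)\to0$ as $r\to\infty$. It is continuously differentiable on $\{L>0\}$.

Under (K), $L'<0$ wherever $L>0$. We set $L'=0$ elsewhere. The condition covers the von Mises kernel $e^{-r}$ and the truncated kernels $(1-r)_+^p$ with integer $p\ge1$.

Given $X_1,\dots,X_n\in\Omega_q$ and a bandwidth $h>0$, put

$$
L_i(\mu)=L\Big(\frac{1-\mu^TX_i}{h^2}\Big),\qquad S(\mu)=-\sum_{i=1}^nL'\Big(\frac{1-\mu^TX_i}{h^2}\Big)X_i .
$$

The directional KDE $\hat f_h(\mu)$ is a constant multiple of $\sum_iL_i(\mu)$. The DMS step sends $\mu$ to $F(\mu)=S(\mu)/\|S(\mu)\|$, and is defined when $S(\mu)\ne0$.

### 2.2 The EM Perspective

In the mixture of Zhang and Chen (2021), the missing variable is a label $Z\in\{1,\dots,n\}$, and the complete likelihood at $Z=i$ is $cL_i(\mu)$ for a constant $c$. When $\hat f_h(\mu)>0$, the Q-function therefore satisfies

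$$
Q(\nu|\mu)-Q(\mu|\mu)=\frac{G(\nu|\mu)}{\sum_iL_i(\mu)},\qquad
G(\nu|\mu)=\sum_{i:\,L_i(\mu)>0}L_i(\mu)\log\frac{L_i(\nu)}{L_i(\mu)},
\tag{1}
$$

with $\log0=-\infty$. Following Dempster et al. (1977), a move from $\mu$ to $\nu$ is a *generalized EM (GEM) step* if $G(\nu|\mu)\ge0$. It is an *exact EM step* if $\nu$ maximizes $G(\cdot|\mu)$. A GEM sequence starts where $\hat f_h>0$ and consists of GEM steps. Since $\log x\le x-1$,

$$
G(\nu|\mu)\le\sum_iL_i(\nu)-\sum_iL_i(\mu),
\tag{2}
$$

so GEM steps never decrease $\hat f_h$.

**Remark 1.** Adding missing variables cannot create new GEM steps. Suppose that the missing data are $(Z,W)$, with complete likelihood $p_\mu(i,w)$ and $\int p_\mu(i,w)\,dw=cL_i(\mu)$. Jensen's inequality gives

$$
\sum_i\int p_\mu(i,w)\log\frac{p_\nu(i,w)}{p_\mu(i,w)}\,dw\le c\,G(\nu|\mu).
$$

Thus every restriction on GEM steps proved below also holds in any such enlarged model.

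## 3. Kernels for Which Mean Shift Is a Generalized EM Algorithm

### 3.1 Directional Data

Two observations already show that convexity is insufficient. Take $h=1$, $L(r)=(1-r)_+^2$, and

$$
\mu=(1,0)^T,\qquad X_1=(7/25,-24/25)^T,\qquad X_2=(4/5,3/5)^T .
$$

Then $X_1^TS(\mu)=-2/625<0$. Hence $L_1(\mu)>0=L_1(F(\mu))$, and $G(F(\mu)|\mu)=-\infty$. The next theorem shows that zeros of the kernel are not the only obstruction.

**Theorem 1.** *Assume (K), and fix $q\ge1$ and $h>0$.*

*(a) The DMS step is a GEM step, for every data set and every $\mu$ at which it is defined, if and only if $\log L$ is finite and convex on $[0,2/h^2]$. Otherwise it fails on a data set with at most three distinct points.*

*(b) The DMS step is always an exact EM step if and only if $\log L$ is finite and affine on $[0,2/h^2]$.*

For necessity, we place one observation where a tangent inequality for $\log L$ fails. Two nearly antipodal groups then steer the DMS step while contributing almost nothing to the error in that inequality. See Appendix A.1.

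The gap in the proof of Theorem 1 of Zhang and Chen (2021) is their inequality (iii). It replaces positive coefficients by a common lower bound in a sum whose terms can have either sign. The ascending property is unaffected, since it follows directly from convexity.

### 3.2 Comparison to Mean Shift with Euclidean Data

For data in $\mathbb R^d$, put $r_i=\|\mu-X_i\|^2/(2h^2)$ and $L_i(\mu)=L(r_i)$. The mean shift step is $\sum_iL'(r_i)X_i/\sum_iL'(r_i)$, and the mixture of Carreira-Perpiñán (2007) again leads to (1).

**Theorem 2.** *Assume (K), and fix $d\ge1$ and $h>0$. The Euclidean mean shift step is a GEM step, for every data set and every starting point of positive estimated density, if and only if $L>0$ and*

$$
\log L(b)\ge\log L(a)+\frac{L'(a)}{L(a)}\Big[b-a+\big(\sqrt b-\sqrt a\big)^2\Big]\quad\text{for all }a,b\ge0.
\tag{3}
$$

*Otherwise it fails on a data set with two distinct points.*

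Without the squared term, (3) would be log-convexity. The extra term matters: the kernel $L(r)=\exp(-r-e^{-r}/4)$ satisfies (K) and (3), but is strictly log-concave. With this kernel, Euclidean mean shift is always a GEM algorithm, whereas DMS fails on some data set at every bandwidth. Appendix A.2 proves the theorem and verifies the example.

## 4. Generalized EM Steps with Positive Kernels

The data sets in Theorem 1 are adversarial. From now on, $X_1,\dots,X_n$ are independent draws from a density $f$ on $\Omega_q$. Consider these assumptions.

- **(D1)** $f$ is continuous and positive, $h\to0$, and $nh^q/\log n\to\infty$.
- **(D2)** Besides (K), $L$ is positive, twice continuously differentiable, and decays faster than every power. The first two derivatives of $\log L$ grow at most polynomially.

Define

$$
\theta=\theta_q(L)=\frac2q\cdot\frac{\int_0^\infty L'(r)^2L(r)^{-1}r^{q/2}\,dr}{\int_0^\infty|L'(r)|\,r^{q/2-1}\,dr}.
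$$

This index is unchanged by rescaling $L$ or its argument, and equals 1 for the von Mises kernel.

**Theorem 3.** *Assume (D1) and (D2), and fix $0<\delta<\theta$. With probability tending to one, $F$ is defined everywhere and the following holds for all $\mu,\nu\in\Omega_q$, where $m=F(\mu)-\mu$ and $d=\nu-\mu$:*

$$
(\theta+\delta)\|d\|^2\le2m^Td\quad\Longrightarrow\quad G(\nu|\mu)\ge0\quad\Longrightarrow\quad(\theta-\delta)\|d\|^2\le2m^Td .
$$

*In particular, with probability tending to one, every DMS step is a GEM step if $\theta<2$, and every nonzero DMS step strictly decreases the Q-function if $\theta>2$.*

The proof is in Appendix A.3. The admissible displacements asymptotically form the ball whose diameter runs from $0$ to $2m/\theta$. Thus no way of performing the M-step yields a move longer than $2/(\theta-\delta)$ times the DMS step. The factor 2 is the familiar local limit on over-relaxing an M-step (Lange, 1995).

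Both regimes occur for the kernels $L_b(r)=\log(1+e^{b-r})$, which satisfy (D2) and are strictly log-concave. As $b\to-\infty$, we have $e^{-b}L_b(r)\to e^{-r}$, and $\theta\to1$ by dominated convergence. As $b\to\infty$, the rescaled kernel $L_b(br)/b$ tends to $(1-r)_+$, with convergence of derivatives for $r\neq1$. Its denominator in $\theta$ stays bounded, while its numerator diverges by Fatou's lemma. Hence all GEM steps can be shorter than the DMS step by an arbitrarily large factor.

## 5. Generalized EM Sequences with Truncated Kernels

When $L$ has bounded support, (1) forbids a GEM step from losing any observation from its window. This restricts the entire sequence, however many iterations are run.

### 5.1 A Uniform Bound on the Distance Traveled

**Theorem 4.** *Assume (K) with $\{L>0\}=[0,1)$. Let $f\ge f_0>0$, $h<1$, $n\ge2$ and $0<\delta<1$. For an absolute constant $C$, put*

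$$
\varepsilon_n=\frac{C\,[\,q\log n+\log(1/\delta)\,]}{f_0\,v_{q-1}\,nh^{q-1}} .
$$

*If $\varepsilon_n<2h$, then with probability at least $1-\delta$, every GEM sequence from every starting point satisfies $\sup_t\|\mu^{(t)}-\mu^{(0)}\|\le\varepsilon_n$.*

The proof is in Appendix A.4. Under (D1) with $\delta=1/n$, the total displacement is $o(h)$.

This has a consequence for clustering. If also $q\ge2$ and $nh^q/\log^2n\to\infty$, then $n\varepsilon_n^q\to0$, so all but $o_P(n)$ observations have no neighbor within $2\varepsilon_n$. Grouping the observations by the limits of GEM sequences started at them therefore leaves almost all of them as singletons.

### 5.2 The Limit Law of the Exact EM Algorithm

At a fixed starting point the logarithm disappears, and the resulting order is exact.

**Theorem 5.** *Let $L(r)=(1-r)_+^p$ with integer $p\ge1$. Fix a point $\mu$ at which $f$ is continuous and positive. Let $h\to0$ and $nh^q\to\infty$, and put*

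$$
s_n=n\,f(\mu)\,v_{q-1}\,(\sqrt2\,h)^{q-1}.
$$

*(a) With probability tending to one, $F(\mu)$ is defined and $G(F(\mu)|\mu)=-\infty$.*

*(b) All GEM sequences from $\mu$ stay within a common distance $O_P(1/s_n)$ of $\mu$. With probability tending to one, none has a local mode of $\hat f_h$ as a limit point.*

*(c) For an exact EM sequence with $\mu^{(0)}=\mu$,*

$$
s_n\|\mu^{(1)}-\mu\|\xrightarrow{d}\mathrm{Gamma}(q,1),\qquad s_n\sup_{t\ge1}\|\mu^{(t)}-\mu^{(1)}\|\xrightarrow{P}0 .
$$

Exact EM thus makes essentially one short move, whose limiting length depends neither on $p$ nor on the slope of $f$.

The idea of the proof is as follows. After rescaling, the observations just inside the window confine the sequence to a cell of a Poisson hyperplane process. On this cell the M-step is asymptotically a linear program. Its first solution is already near the optimal vertex, and later steps cannot leave the cell. See Appendix A.5.

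## 6. Discussions

Within the kernel mixture, the von Mises kernel lies on the boundary of the EM perspective. Up to scaling, it is the only kernel for which DMS is always an exact EM algorithm. Any failure of log-convexity on the relevant range destroys the generalized EM property on some data set. Convergence arguments for general convex kernels should therefore use the minorant of the KDE itself.

Our results also bear on the proposal of Zhang and Chen (2021) to iterate further within the M-step. They note that truncated kernels would require a rule for handling zero denominators. By Theorem 4, any rule that keeps the Q-function from decreasing is trapped. To travel farther, an algorithm must drop observations from its window, as DMS does.

We have not treated the critical case $\theta_q(L)=2$, or determined the best constant in Theorem 4.

## Appendix A. Proofs of Theorems

In A.1 and A.2 we allow observations to have positive real multiplicities. The finite strict inequalities that we obtain persist under small changes of these multiplicities. We may therefore make them rational, and then integral by scaling.

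### A.1 Proof of Theorem 1

Put $\psi(t)=\log L((1-t)/h^2)$. Suppose that $X_i$ has multiplicity $m_i$ and that $\psi$ is finite at the arguments below. Define

$$
w_i=m_iL_i(\mu)\psi'(X_i^T\mu)>0,\qquad V=\sum_iw_iX_i=S(\mu)/h^2,
$$

$$
B(X)=\psi(X^T\nu)-\psi(X^T\mu)-\psi'(X^T\mu)\,X^T(\nu-\mu).
$$

Any positive weights $w_i$ arise from suitable multiplicities. By (1),

$$
G(\nu|\mu)=V^T(\nu-\mu)+\sum_i\frac{w_iB(X_i)}{\psi'(X_i^T\mu)}.
\tag{4}
$$

**(a) Sufficiency.** If $\psi$ is finite and convex, then $B\ge0$. At $\nu=V/\|V\|$, the first term of (4) is also nonnegative.

**Necessity when $L$ vanishes before $2/h^2$.** The window then has an angular radius $\varrho<\pi$. Choose $0<a<\min(\varrho,\pi-\varrho)$. On a great circle, put $\mu$ at angle $0$, one observation $X_0$ at angle $-\varrho+a/2$, and $m$ copies of $X_1$ at angle $a$. Both locations lie in the window of $\mu$.

As $m\to\infty$, $F(\mu)\to X_1$. The angular distance from $X_1$ to $X_0$ is $\varrho+a/2>\varrho$. Hence $G(F(\mu)|\mu)=-\infty$ for large $m$.

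**Necessity when $L>0$ on $[0,2/h^2)$.** If $\psi$ were convex on $(-1,1)$, it would be bounded below there. By continuity of $L$, it would then be finite and convex on $[-1,1]$. So if the condition fails, there are distinct $s,t\in(-1,1)$ with

$$
\psi(t)-\psi(s)-\psi'(s)(t-s)<0 .
$$

On a great circle, place $X_0,\mu,\nu$ at angles $0,\arccos s,\arccos t$. Then $\nu\ne\pm\mu$ and $B(X_0)<0$. The vectors

$$
b=\frac{\mu+\nu}{\|\mu+\nu\|},\qquad e=\frac{\nu-\mu}{\|\nu-\mu\|}
$$

form an orthonormal basis of the plane of the circle, and $X_0^Te\ne0$. For small $\epsilon>0$, take

$$
X_1=\sqrt{1-\epsilon^2}\,b-\epsilon\,\mathrm{sign}(X_0^Te)\,e,\qquad X_2=-b,
$$

$$
w_0=1,\qquad w_1=|X_0^Te|/\epsilon,\qquad w_2=X_0^Tb+w_1\sqrt{1-\epsilon^2}.
$$

These weights are positive and give $V=0$. We have $B(X_2)=0$. Also $B(X_1)=o(\epsilon)$, because $X_1^T(\nu-\mu)=O(\epsilon)$ and $\psi$ is continuously differentiable near $b^T\mu$. Since $\psi'(b^T\mu)>0$, the right side of (4) tends to $B(X_0)/\psi'(s)<0$ as $\epsilon\to0$.

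Fix $\epsilon$ for which it is negative. The vectors $X_1,X_2$ span the plane, so an arbitrarily small change of $w_1,w_2$ makes $V$ a small positive multiple of $\nu$. Then $F(\mu)=\nu$ and $G(F(\mu)|\mu)<0$.

**(b)** If $\psi$ is affine, (4) reduces to $V^T(\nu-\mu)$, which is maximized at $F(\mu)$.

Conversely, suppose that DMS is always exact. By (a), $\psi$ is finite. By continuity, exactness extends to real multiplicities. Take $\nu\ne\pm\mu$, let $b$ be as above, and choose $X$ on their great circle just beyond $\nu$. There are positive weights with $w_bb+w_XX=\nu$. For these two locations, $F(\mu)=\nu$, and the gradient of $G(\cdot|\mu)$ at $\nu$ is

$$
\nu+w_X\Big(\frac{\psi'(X^T\nu)}{\psi'(X^T\mu)}-1\Big)X .
$$

It must be parallel to $\nu$, so $\psi'(X^T\nu)=\psi'(X^T\mu)$. Letting $X\to\nu$ gives $\psi'(\mu^T\nu)=\psi'(1)$. Hence $\psi'$ is constant. ∎

### A.2 Proof of Theorem 2

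Rescale so that $h=1$. If $L$ has zeros, the two-location example of A.1 works on a line. Assume therefore that $L>0$, and put

$$
\rho(x)=-\log L(x^2/2),\qquad w(x)=-\frac{L'(x^2/2)}{L(x^2/2)}>0 .
$$

Both functions are even, $\rho'(x)=xw(x)$, and $\rho(x)\to\infty$ as $x\to\infty$. Condition (3) is equivalent to

$$
\rho(y)-\rho(x)\le w(x)\,y(y-x)\qquad(x,y\ge0).
\tag{5}
$$

**Sufficiency.** Let $\nu$ be the mean shift update of $\mu$, and put $x_i=\|X_i-\mu\|$ and $y_i=\|X_i-\nu\|$. Since $|y_i-x_i|\le\|\nu-\mu\|$,

$$
y_i(y_i-x_i)\le\tfrac12\big(y_i^2-x_i^2+\|\nu-\mu\|^2\big)=(\nu-X_i)^T(\nu-\mu).
$$

Thus (5) and the definition of $\nu$ give

$$
G(\nu|\mu)\ge\sum_iL_i(\mu)w(x_i)(X_i-\nu)^T(\nu-\mu)=0 .
$$

**Necessity.** Suppose that (5) fails at $(x,y)$. Then $y>0$ and $\delta=|y-x|>0$. Work on a line with $\mu=0$, and define

$$
M(X)=w(X)(X-\delta),\qquad D(X)=\rho(X)-\rho(X-\delta)-\delta M(X).
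$$

Put $p_i=m_iL_i(0)$. The update equals $\delta$ exactly when $\sum_ip_iM(X_i)=0$. In that case $G(\delta|0)=\sum_ip_iD(X_i)$.

Take $X_0=-x$ if $y>x$, and $X_0=x$ otherwise. Then $M(X_0)\ne0$ and

$$
D(X_0)=\rho(x)-\rho(y)+w(x)y(y-x)<0 .
$$

We claim that, for every $\epsilon\in(0,\delta)$, each side of $\delta$ contains a point $X$ with $D(X)\le\epsilon|M(X)|$.

If there is none on the right, then for all large $R$,

$$
\rho(R)-\rho(R-\delta)>(\delta+\epsilon)(1-\delta/R)\rho'(R)\ge(\delta+\epsilon/2)\rho'(R).
$$

Integrating and using monotonicity gives $\delta\rho(R)\ge(\delta+\epsilon/2)\rho(R)-O(1)$. This contradicts $\rho(R)\to\infty$.

If there is none on the left, then for all large $R$,

$$
\rho(R+\delta)-\rho(R)<(\delta-\epsilon)(1+\delta/R)\rho'(R)\le(\delta-\epsilon/2)\rho'(R).
$$

Integration gives $\delta\rho(R)\le(\delta-\epsilon/2)\rho(R)+O(1)$, again a contradiction. This proves the claim.

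Choose such a point $X_1$ on the side of $\delta$ opposite to $X_0$. Set $p_0=1$ and $p_1=|M(X_0)/M(X_1)|$. The update is then $\delta$, and

$$
G(\delta|0)\le D(X_0)+\epsilon|M(X_0)|<0
$$

for small $\epsilon$. ∎

**The example in Section 3.2.** Let $\phi(r)=r+e^{-r}/4$. Then $\phi'\ge3/4$ and $0<\phi''\le1/4$, so $L=e^{-\phi}$ is convex and strictly log-concave. Put $x=\sqrt a$, $y=\sqrt b$ and $g(x)=e^{-x^2}$. Since $g''\le1$,

$$
\begin{aligned}
\phi(b)-\phi(a)-\phi'(a)(b-a)
&=\tfrac14\big[g(y)-g(x)-g'(x)(y-x)+g(x)(y-x)^2\big]\\
&\le\tfrac38(y-x)^2\le\phi'(a)(y-x)^2 .
\end{aligned}
$$

This is (3).

### A.3 Proof of Theorem 3

We first record a standard uniform law of large numbers. Let $\|g\|_*=\sup_u(1+\|u\|)^{q+1}|g(u)|$.

**Lemma 6.** *Assume (D1). If $g$ is continuous on $\mathbb R^{q+1}$ and decays faster than every power, then*

$$
\sup_{\mu\in\Omega_q}\Big|\frac1N\sum_ig\Big(\frac{X_i-\mu}h\Big)-f(\mu)\int_{\mu^\perp}g\Big|\xrightarrow{P}0 .
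$$

*The convergence is uniform over families of such functions that are compact in $\|\cdot\|_*$.*

**Proof.** First let $g$ be any Lipschitz function with $\|g\|_*<\infty$. Use geodesic coordinates $x=\exp_\mu(hw)$, with $w\in\mu^\perp$ and $\|w\|<\pi/h$. The Jacobian divided by $h^q$ is at most 1 and tends to 1. Also $(x-\mu)/h\to w$ and $\|x-\mu\|/h\ge2\|w\|/\pi$. Dominated convergence and uniform continuity give uniform convergence of the expectations.

Each summand is bounded and has variance $O(h^q)$. By Bernstein's inequality, a deviation of the sum by $\epsilon N$ has probability at most $2e^{-c_\epsilon N}$. A net of mesh $h^{q+2}$ has $n^{O(1)}$ points, and moving to the nearest net point changes the normalized sum by $O(h)$. A union bound proves the assertion for $g$.

In particular it holds for $(1+\|u\|)^{-q-1}$. The normalized sums are therefore bounded by $O_P(1)\|g\|_*$, simultaneously for all $g$. Approximation in $\|\cdot\|_*$ by compactly supported Lipschitz functions proves both statements. ∎

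Put $K(u)=L(\|u\|^2/2)$, $\ell=\log K$, $u_i=(X_i-\mu)/h$ and $v=d/h$. Then

$$
G(\nu|\mu)=\sum_iK(u_i)\,[\ell(u_i-v)-\ell(u_i)] .
$$

All stochastic orders in this proof are uniform in $\mu$.

**Step 1: the DMS step.** Let $s_0=\sum_i|L'(\|u_i\|^2/2)|$ and $a=\int_{\mathbb R^q}|L'(\|u\|^2/2)|\,du$. Lemma 6 gives

$$
s_0=N\big(af(\mu)+o_P(1)\big),\qquad \frac{S(\mu)-s_0\mu}{h}=-\sum_i\nabla K(u_i)=o_P(N),
$$

because $\nabla K$ is odd. Hence $\|S(\mu)\|=s_0(1+o_P(1))$ and $\|m\|=o_P(h)$.

**Step 2: short moves.** Let $\|v\|\le\epsilon\le1$, and expand $\ell$ to second order. Since $\mu^Td=-\|d\|^2/2$, the linear term of $G$ is

$$
\frac{(S(\mu)-s_0\mu)^Td}{h^2}=\frac{\|S(\mu)\|}{h^2}\big[m^Td+o_P(1)\|d\|^2\big].
$$

For a unit vector $e\in\mu^\perp$, we have $\int_{\mu^\perp}\partial_e^2K=0$, and so

$$
\int_{\mu^\perp}K\,\partial_e^2\ell=-\int_{\mu^\perp}\frac{(\partial_eK)^2}{K}=-a\theta .
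$$

The direction of $v$ is within $O(h)$ of $\mu^\perp$. By Lemma 6, the quadratic term is therefore $-\frac12\|S(\mu)\|(\theta+o_P(1))\|v\|^2$.

The remainder has absolute value at most $\|v\|^2\sum_ig_\epsilon(u_i)$, where

$$
g_\epsilon(u)=K(u)\sup_{\|v'\|\le\epsilon}\|\nabla^2\ell(u-v')-\nabla^2\ell(u)\| .
$$

By (D2), this function is continuous and rapidly decaying. Its integral over $\mu^\perp$ does not depend on $\mu$ and tends to zero with $\epsilon$. For a sufficiently small fixed $\epsilon$, we conclude that with probability tending to one,

$$
\Big|\frac{2h^2G(\nu|\mu)}{\|S(\mu)\|}-2m^Td+\theta\|d\|^2\Big|\le\delta\|d\|^2\quad\text{whenever }\|d\|\le\epsilon h .
\tag{6}
$$

**Step 3: long moves.** The inequality $\log x\le2(\sqrt x-1)$ gives

$$
G(\nu|\mu)\le2\sum_i\Big[\sqrt{K(u_i)K(u_i-v)}-K(u_i)\Big].
\tag{7}
$$

If $\|v\|>R$, one of $\|u_i\|$ and $\|u_i-v\|$ exceeds $R/2$. The square root is then at most

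$$
\sqrt{L(R^2/8)}\,\Big(\sqrt{K(u_i)}+\sqrt{K(u_i-v)}\Big).
$$

Apply Lemma 6 to $\sqrt K$ at both centers $\mu$ and $\nu$, and to $K$ at $\mu$. For a large fixed $R$, with probability tending to one, (7) is negative for all such pairs.

For $\epsilon\le\|v\|\le R$, the arithmetic-geometric mean inequality gives

$$
\int_{\mu^\perp}\sqrt{K(u)K(u-v)}\,du<\frac12\int_{\mu^\perp}[K(u)+K(u-v)]\,du\le\int_{\mu^\perp}K .
$$

The first inequality is strict because $K(0)>K(-v)$. The gap is uniform in $(\mu,v)$ by compactness. Lemma 6, applied to this compact family, again makes (7) negative.

Thus, with probability tending to one, every GEM step has $\|d\|\le\epsilon h$. By Step 1, so does every move with $(\theta+\delta)\|d\|^2\le2m^Td$. Both implications now follow from (6). For the last assertion, take $d=m$ and $\delta<|\theta-2|$. ∎

### A.4 Proof of Theorem 4

Let $W(\mu)=\{x\in\Omega_q:x^T\mu>1-h^2\}$. By (1), a GEM step from $\mu$ to $\nu$ keeps every observation of $W(\mu)$ in $W(\nu)$. By induction,

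$$
W(\mu^{(0)})\setminus W(\mu^{(t)})\ \text{ contains no observation, for every }t.
\tag{8}
$$

We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). For a class of VC dimension $D\ge1$, with probability at least $1-\delta$, every member containing no observation has probability at most $C_0(D\log n+\log(1/\delta))/n$. Here $C_0$ is absolute. Differences of two half-spaces in $\mathbb R^{q+1}$ have VC dimension $O(q)$.

Let $\alpha\in[0,\pi]$ be the angle between $\mu$ and $\nu$. Choose the first two axes to span a plane containing them, and write

$$
x=\big(\sqrt{1-\|w\|^2}\cos\beta,\ \sqrt{1-\|w\|^2}\sin\beta,\ w\big),\qquad w\in\mathbb R^{q-1}.
$$

In these coordinates, surface measure is $d\beta\,dw$. For $\|w\|\le h$, the slice of $W(\mu)$ is an arc of angular length between $2h$ and $\pi$. The slice of $W(\nu)$ is the same arc rotated by $\alpha$. Therefore

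$$
P\big(X_1\in W(\mu)\setminus W(\nu)\big)\ge f_0\,v_{q-1}h^{q-1}\min(\alpha,2h).
$$

Together with (8), this gives $\min(\alpha,2h)\le\varepsilon_n$ for $\mu=\mu^{(0)}$ and $\nu=\mu^{(t)}$. Since $\varepsilon_n<2h$, we obtain $\|\mu^{(t)}-\mu^{(0)}\|\le\alpha\le\varepsilon_n$. ∎

### A.5 Proof of Theorem 5

Identify $\mu^\perp$ with $\mathbb R^q$. Let $\Pi$ be a Poisson process on $(0,\infty)\times\Omega_{q-1}$ with intensity $2^{q/2-1}f(\mu)\,d\xi\,da$. Here $da$ is surface measure, or counting measure when $q=1$. Define

$$
\mathcal P=\{y\in\mathbb R^q:\ \xi+\sqrt2\,a^Ty\ge0\ \text{ for all }(\xi,a)\in\Pi\}.
$$

Almost surely, the normals positively span $\mathbb R^q$, and only finitely many of the hyperplanes meet any ball. Hence $\mathcal P$ is a bounded polytope with the origin in its interior. Since $\int(a^Te)_+\,da=v_{q-1}$ for a unit vector $e$, the constraints violated by $y$ have total intensity

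$$
\Lambda(y)=2^{(q-1)/2}f(\mu)\,v_{q-1}\|y\| .
$$

The next lemma is an instance of the Gamma-type identities of Møller and Zuyev (1996). It is also the Poisson analogue of the Beta law of Campi and Garatti (2008). We include its short proof.

**Lemma 7.** *For a fixed unit vector $e$, the maximizer $y^*$ of $e^Ty$ over $\mathcal P$ is almost surely unique, and $\Lambda(y^*)\sim\mathrm{Gamma}(q,1)$.*

**Proof.** Almost surely, any $q$ normals are independent, $e$ is not in the span of $q-1$ normals, and no $q+1$ hyperplanes meet. So the maximizer is unique and has exactly $q$ active constraints.

A tuple $(\xi_j,a_j)_{j\le q}$ is this active set exactly when two conditions hold. First, $-e$ lies in the cone generated by the $a_j$. Second, the intersection point $y$ of the $q$ hyperplanes violates no other constraint.

The multivariate Mecke formula (Last and Penrose, 2017, Chapter 4) expresses an expected sum over distinct tuples as an integral against the product intensity, with the remaining points distributed as $\Pi$. For measurable $g\ge0$, it gives

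$$
E\,g(\Lambda(y^*))=c\int\mathbf 1\{-e\in\mathrm{cone}(a_1,\dots,a_q)\}\;g(\Lambda(y))\,e^{-\Lambda(y)}\prod_{j=1}^qd\xi_j\,da_j ,
$$

where $c$ does not depend on $g$. For fixed normals, $\Lambda(y)$ is positive and homogeneous of degree one in $(\xi_1,\dots,\xi_q)$. It therefore maps Lebesgue measure to a multiple of $t^{q-1}dt$. Thus $\Lambda(y^*)$ has density proportional to $t^{q-1}e^{-t}$. ∎

We now prove the theorem. Put

$$
\sigma_i(\nu)=1-\frac{1-X_i^T\nu}{h^2},\qquad \sigma_i=\sigma_i(\mu),\qquad\xi_i=N\sigma_i,\qquad U_i=\frac{X_i-(X_i^T\mu)\mu}{h},
$$

and let $a_i=U_i/\|U_i\|$. Then $L_i(\nu)=\sigma_i(\nu)_+^p$. Write

$$
I=\{i:\sigma_i>0\},\qquad A=\sum_{i\in I}\sigma_i^{p-1}U_i .
$$

**Step 1: observations near the edge of the window.** In the coordinates $t=x^T\mu$ and $a$, surface measure is $(1-t^2)^{q/2-1}dt\,da$. Substitute $t=1-h^2(1-\xi/N)$. The intensity of the points $(\xi_i,a_i)$ is then bounded on $|\xi|\le N/2$, and converges to $2^{q/2-1}f(\mu)$ uniformly on bounded ranges of $\xi$. In particular, for every fixed $R$,

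$$
|I|=O_P(N),\qquad \#\{i:|\xi_i|\le R\}=O_P(1),\qquad\sum_{i\in I}\sigma_i^{-1}=O_P(N\log N).
\tag{9}
$$

For the last bound, no $\xi_i$ lies in $(0,1/N)$ with probability tending to one, and the remaining sum has expectation $O(N\log N)$.

Call an observation *interior* if $\xi_i>N^{1/4}$, and let $A'$ be the part of $A$ contributed by these observations. Then $\|A-A'\|=O_P(N^{1/4})$. A fixed coordinate of $A'$ is a sum of $n$ independent, identically distributed, bounded variables, with total variance of order $N$. The Berry–Esseen inequality gives

$$
P(\|A'\|\le N^{1/3})=O(N^{-1/6}).
\tag{10}
$$

Put $e=A'/\|A'\|$, choosing it arbitrarily if $A'=0$. Thus $A/\|A'\|=e+o_P(1)$.

Condition on the interior observations. The other $n(1-o_P(1))$ observations are independent draws from $f$ restricted to a set of probability $1-o(1)$. On $(0,R]\times\Omega_{q-1}$, their conditional point process converges to $\Pi$ in total variation, in probability. This follows from the uniform convergence of the intensity and the Poisson approximation to the binomial distribution.

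Let $R_n\le N^{1/4}$ tend to infinity slowly enough. We can then couple the sample with a copy of $\Pi$ that is independent of $e$, so that the two processes agree on $0<\xi\le R_n$ with probability tending to one.

Let $y^*$ maximize $e^Ty$ over $\mathcal P$, and put $\rho=\max_{y\in\mathcal P}\|y\|$. By isotropy, the law of $(\Pi,e)$ up to rotation does not depend on $n$.

**Step 2: the region available to GEM sequences.** By (8), every GEM sequence from $\mu$ stays in

$$
\mathcal C=\{\nu\in\Omega_q:\sigma_i(\nu)>0\ \text{ for all }i\in I\}.
$$

This is an intersection of geodesically convex caps containing $\mu$, so it is connected. Parametrize points near $\mu$ by

$$
\nu(y)=\sqrt{1-h^2\|y\|^2/N^2}\;\mu+\frac hN\,y,\qquad y\in\mu^\perp .
$$

Uniformly over $\|y\|\le2\rho$ and all $i$,

$$
N\sigma_i(\nu(y))=\xi_i+U_i^Ty+O_P(1/N).
\tag{11}
$$

With probability tending to one, every observation in one of these windows has $\|U_i\|\le2$. For $0<\xi_i\le R_n$, we have $U_i=(\sqrt2+o(1))a_i$.

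The smallest $\xi$ in $\Pi$ is positive and has a fixed law. Constraints with $\xi>R_n$ hold automatically on $\|y\|\le2\rho$ once $R_n>3\rho$. Hence (11) shows that $\nu(y)\in\mathcal C$ and $\|y\|\le2\rho$ imply $y\in(1+o_P(1))\mathcal P$. In particular, $\mathcal C$ avoids $\{\nu(y):\|y\|=2\rho\}$. By connectedness, with probability tending to one,

$$
\mathcal C\subset\{\nu(y):y\in(1+o_P(1))\mathcal P\}.
\tag{12}
$$

**Step 3: parts (a) and (b).** Since $h/N$ has order $1/s_n$, (12) proves the distance bound in (b).

The tangent component of $S(\mu)$ is $phA$, and $\|S(\mu)\|\le p|I|$. By (9) and (10), $F(\mu)$ is defined with probability tending to one, and

$$
\frac Nh\|F(\mu)-\mu\|\ge\frac{N\|A\|}{|I|}\xrightarrow{P}\infty .
$$

So $F(\mu)\notin\mathcal C$, which proves (a).

Now let $\nu$ lie in the closure of $\mathcal C$. By (9) and (11), the coefficients of the $X_i$ in $S(\nu)$ and $S(\mu)$ differ by $O_P(1)$ in total absolute value. Indeed, if $p=1$, only $O_P(1)$ coefficients change. If $p\ge2$, there are $O_P(N)$ changes, each of size $O_P(1/N)$.

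The relevant $X_i$ have components of size $O(h)$ orthogonal to $\nu$, and $\|S(\mu)\|\,\|\nu-\mu\|=O_P(h)$. The component of $S(\nu)$ orthogonal to $\nu$ is therefore $phA+O_P(h)$, uniformly in $\nu$. By (10), it is nonzero with probability tending to one.

The vector $S(\nu)/h^2$ is a subgradient at $\nu$ of the convex function $\sum_i\sigma_i(\cdot)_+^p$. Moving slightly along its nonzero tangent component increases $\hat f_h$. Hence $\nu$ is not a local mode, which completes (b).

**Step 4: part (c).** By (9) and (11), uniformly over $\nu(y)\in\mathcal C$,

$$
\frac Np\Big[\sum_iL_i(\nu(y))-\sum_iL_i(\mu)\Big]=A^Ty+O_P(1).
\tag{13}
$$

To see this, note that each $i\in I$ contributes a Taylor error $O_P(N^{-2})$ to the bracket. Only $O_P(1)$ new observations enter the window, and each contributes $O_P(1/N)$.

Fix $0<\epsilon<1/2$ and put $\nu_\epsilon=\nu((1-\epsilon)y^*)$. With probability tending to one,

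$$
\sigma_i(\nu_\epsilon)\ge\epsilon\sigma_i/2\qquad\text{for all }i\in I .
$$

For $\xi_i\le R_n$, this follows from (11) and $y^*\in\mathcal P$. For $\xi_i>R_n$, it follows because (11) changes $\xi_i$ by only $O_P(1)$.

We have $\log(1+x)\ge x-C_\epsilon x^2$ for $x\ge-1+\epsilon/2$. Applying this in (1), and using (9) and (11), gives

$$
\begin{aligned}
\frac NpG(\nu_\epsilon|\mu)
&\ge(1-\epsilon)A^Ty^*-O_P(1)-O_P(1/N)\sum_{i\in I}\sigma_i^{p-2}\\
&\ge(1-\epsilon)A^Ty^*-O_P(\log N).
\end{aligned}
\tag{14}
$$

Write the exact EM iterates as $\mu^{(t)}=\nu(y_t)$. By (2) and the optimality of the first step, for every $t\ge1$,

$$
\sum_iL_i(\mu^{(t)})-\sum_iL_i(\mu)\ge G(\mu^{(1)}|\mu)\ge G(\nu_\epsilon|\mu).
$$

Combine this with (13) and (14), and divide by $\|A'\|$. By (10),

$$
\inf_{t\ge1}e^Ty_t\ge(1-\epsilon)e^Ty^*-o_P(1).
$$

The variable $e^Ty^*$ is positive and has a fixed law. Together with (12), this shows that with probability tending to one, every $y_t$ with $t\ge1$ belongs to

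$$
\{y\in(1+2\epsilon)\mathcal P:\ e^Ty\ge(1-2\epsilon)e^Ty^*\}.
$$

This set contains $y^*$. Its diameter has a law independent of $n$, and tends to zero almost surely as $\epsilon\to0$ because $y^*$ is unique. Consequently,

$$
\sup_{t\ge1}\|y_t-y^*\|\xrightarrow{P}0 .
$$

Finally, $s_nh/N=2^{(q-1)/2}f(\mu)v_{q-1}$. Hence

$$
s_n\|\mu^{(1)}-\mu\|=\Lambda(y^*)+o_P(1),\qquad s_n\sup_{t\ge1}\|\mu^{(t)}-\mu^{(1)}\|=o_P(1).
$$

Lemma 7, applied conditionally on $e$, completes the proof. ∎
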